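# Evaluation complexity of variational inequality systems in $\ell_p^d$: near-linear for $p\ge2$ with small steps, exponential for $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $1<p<\infty$. We show that an $\varepsilon$-fixed point of an $\ell_p$-nonexpansive self-mapping of $[0,1]^d$ can be found deterministically with $d\,(\log(d/\varepsilon))^{O_p(1)}$ evaluations and polynomially many arithmetic operations. For $p\neq2$, the best bound recorded earlier was quadratic in $d$. At sufficiently small inverse-polynomial accuracy the new bound is optimal up to logarithmic factors. We then consider systems of two variational inequalities for inverse-strongly accretive mappings, over a sunny nonexpansive retract of $\ell_p^d$ and with a solution in the unit ball. For $p\ge2$ and step sizes in the usual range, the same bound holds. For $1<p<2$ and any fixed positive step sizes, every algorithm needs exponentially many evaluations to reach an inverse-polynomial residual. We also show that a convergence theorem of Luo and Wang fails in the plane $\ell_p^2$ for $1<p<2$.

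**Keywords:** variational inequalities; inverse-strongly accretive mapping; fixed point; oracle complexity; nonlinear network.

**2020 AMS Subject Classification:** 47H09, 47H06, 47J25, 68Q25.

## 1. Introduction

Let $E$ be a smooth Banach space with normalized duality mapping $J$, let $C\subset E$ be closed and convex, and let $A:C\to E$. The variational inequality for $A$ asks for $x\in C$ with
$$\langle Ax,J(z-x)\rangle\ge0\qquad\forall z\in C.\tag{1}$$
If $Q$ is a sunny nonexpansive retraction of $E$ onto $C$, then (1) is equivalent to $x=Q(x-\lambda Ax)$ for any $\lambda>0$.

Given a second mapping $B$ and step sizes $\lambda,\mu>0$, the *general system* asks for $x,y\in C$ with
$$\begin{cases}\langle\lambda Ay+x-y,\,J(z-x)\rangle\ge0&\forall z\in C,\\ \langle\mu Bx+y-x,\,J(z-y)\rangle\ge0&\forall z\in C.\end{cases}\tag{2}$$
Equivalently, $y=Q(x-\mu Bx)$ and $x$ is a fixed point of
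$$S_{\lambda,\mu}=Q(I-\lambda A)Q(I-\mu B).$$
We call such an $x$ a solution, and we call $\|x-S_{\lambda,\mu}x\|$ the residual of a point $x$.

Aoyama, Iiduka and Takahashi [2] treated (1) for inverse-strongly accretive mappings in uniformly convex, 2-uniformly smooth spaces. The system (2) was studied by Ceng, Wang and Yao [3] and by Qin, Cho and Kang [4]. Luo and Wang [1] sought a common solution of a sequence of such systems that is also fixed by a nonexpansive mapping $T$. They stated that, in uniformly convex and $q$-uniformly smooth spaces with $1<q\le2$, one is obtained as the limit of
$$x_1=u,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\big(\delta Tx_n+(1-\delta)S_{\lambda_n,\mu_n}x_n\big).\tag{3}$$
Their proof raises the inequality $\|x-y\|\ge\alpha\|Ax-Ay\|$ to the power $q-2$, which reverses it when $q<2$. This leaves the underlying question open: in which $\ell_p$ spaces can (2) be solved efficiently, by any method, and at what cost?

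For nonexpansive self-mappings of $[0,1]^d$, the following is known.

- The number of evaluations is essentially linear in $d$ for $p=2$ [5] and for $p=\infty$ [6].
- For other $p$, Haslebacher, Lill, Schnider and Weber [7] obtained a bound of order $d^2\log(1/\varepsilon)$ for suitably small $\varepsilon$. They asked about a nearly linear dependence on $d$.
- Polynomial running time was achieved for even $p$ by Daskalakis, Farina and Zhang [8], and then for every fixed $1\le p<\infty$ in [9].
- By [10], $\Omega(d\log(1/\varepsilon)/\log d)$ evaluations are necessary once $\varepsilon$ is below a fixed negative power of $d$. That paper lists the quadratic bound as the best known for finite $p\ne2$, and conjectures that most of the gap can be closed by improving the upper bound.

In this paper we prove that $d\,(\log(d/\varepsilon))^{O_p(1)}$ evaluations suffice for each $1<p<\infty$ (Theorem 3.1). This confirms the conjecture as regards the dependence on the dimension. Polynomial running time by itself is not new.

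We then show that the cost of (2) changes abruptly at $p=2$. Suppose that a solution lies in the unit ball. For $p\ge2$ and small steps, the cost is near-linear in $d$ (Theorem 3.2). For $1<p<2$ it is exponential at inverse-polynomial accuracy, however small the fixed steps are (Theorem 3.3). The single inequality (1), with a Lipschitz accretive mapping, has near-linear cost for every $1<p<\infty$.

The algorithm repeatedly finds a distribution whose local moments are almost preserved by $T$, and recentres a mesh at its median. Such distributions are computed by the "ellipsoid against hope" principle of Papadimitriou and Roughgarden [11]. The use of polynomial potentials for $\ell_p$ fixed points comes from [8]. Our analysis replaces the nonsmooth potential $\|x-y\|^p$ by the expected energy of a random nonlinear network.

## 2. Preliminaries

From now on $1<p<\infty$, $p'=p/(p-1)$ and $\varphi(t)=|t|^{p-2}t$. The norm is that of $\ell_p^d$, so $Jx=\|x\|^{2-p}(\varphi(x_i))_i$. Logarithms are to base 2. Coordinatewise truncation onto a cube is nonexpansive. Algorithms access mappings only by evaluating them.

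A mapping $A$ is *accretive*, *$c$-strongly accretive* or *$\alpha$-inverse-strongly accretive* if $\langle Ax-Ay,J(x-y)\rangle$ is always at least $0$, $c\|x-y\|^2$ or $\alpha\|Ax-Ay\|^2$, respectively. A retraction $Q$ onto $C$ is sunny and nonexpansive exactly when [12]
$$\langle z-Qz,J(y-Qz)\rangle\le0\qquad\forall z\in E,\ y\in C.\tag{4}$$

**Lemma 2.1.** [13] *For $p\ge2$ there is $c_p>0$ such that*
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+(p-1)\|y\|^2,$$
$$\|x+y\|^p\ge\|x\|^p+p\|x\|^{p-2}\langle y,Jx\rangle+c_p\|y\|^p.$$

**Lemma 2.2.** [14] *Let $0<r<1/2$, and let a convex set $\mathcal K\subset[-1,1]^R$ be given by a separation oracle. With $O(R\log(R/r))$ oracle calls and $\operatorname{poly}(R,\log(1/r))$ arithmetic operations, a deterministic algorithm either finds a point of $\mathcal K$ or correctly concludes that $\mathcal K$ contains no Euclidean ball of radius $r$.*

**Lemma 2.3.** [15, 16] *There are absolute constants $M_0,\varepsilon_0,c_0>0$ such that the following holds for large $d$. Finding $x$ with $\|f(x)-x\|_\infty\le\varepsilon_0$, for mappings $f:[0,1]^d\to[0,1]^d$ that are $M_0$-Lipschitz in $\|\cdot\|_\infty$, requires $2^{c_0d}$ evaluations in the worst case. This also holds for randomized algorithms with success probability $2/3$.*

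Let $\Gamma=2^{-N}\mathbb Z\cap[0,1]$. For each coordinate, partition $\Gamma$ into *cells* of consecutive points. The *test functions* of a cell are the Chebyshev polynomials of degree at most $D$, rescaled to the convex hull of the cell and extended by zero. A one-point cell has only its indicator as a test function. Let $R$ be the total number of test functions over all coordinates.

**Lemma 2.4.** *Let $\widetilde T:\Gamma^d\to\Gamma^d$ be any mapping and let $0<\delta<1$. With $O(R\log(R/\delta))$ evaluations and $\operatorname{poly}(R,N,D,\log(1/\delta))$ operations, one can find a probability measure $\rho$ on the evaluated points such that*
$$\big|\mathbb E_{x\sim\rho}\big[g((\widetilde Tx)_i)-g(x_i)\big]\big|\le\delta$$
*for every coordinate $i$ and every test function $g$ of that coordinate.*

**Proof.** Let $G(x)\in[-1,1]^R$ list the values of the test functions, and put $v(x)=G(\widetilde Tx)-G(x)$. For $c\in\mathbb R^R$, a minimizer $x$ of $\langle c,G(\cdot)\rangle$ on $\Gamma^d$ satisfies $\langle c,v(x)\rangle\ge0$.

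This minimizer is found coordinate by coordinate, without evaluating $\widetilde T$. On a cell one locates the sign changes of the finite differences of the polynomial by bisection, starting from the highest order.

Run Lemma 2.2 with $r=\delta/(4\sqrt R)$, answering each query $c$ with the vector $v(x)$. If $v(x)=0$, stop and take the point mass at $x$. Otherwise let $v^1,v^2,\dots$ be the answers. The run is valid for the set
$$\mathcal K=\{c\in[-1,1]^R:\langle c,v^t\rangle<0\ \forall t\},$$
so $\mathcal K$ contains no ball of radius $r$.

Let $w$ be the point of least Euclidean norm in $\operatorname{conv}\{v^t\}$. If $|w|>\delta$, then $\mathcal K$ contains the ball of radius $r$ about $-w/(2|w|)$, because $|v^t|\le2\sqrt R$. Hence $|w|\le\delta$, and linear programming gives $\rho$. ∎

We now construct the network. Fix $n\ge2$ and numbers $0<s_1\le\dots\le s_{n-1}=s_n=1$. Put
$$m=6n^3,\qquad\kappa=(6m)^{-p'},\qquad t_u=(u-1)(2n+1).$$
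The vertices are the pairs of integers $(u,t)$ with $1\le u\le n$ and $t_u\le t\le t_n+2n$. We call $t$ the *time*. The vertices with a given $u$ form *rail* $u$, and $(u,t_u)$ is *terminal* $u$. There are two kinds of edges.

- A *link* joins $(u,t)$ to $(u,t+1)$. It has conductance $c_e=s_u$.
- For $u\le j\le n$ and $t\in\{t_j+2u-1,\ t_j+2u\}$, a *rung* joins $(u,t)$ to each $(v,t)$ with $v\le j$ and $v\ne u$. It has conductance $c_e=\kappa\min(s_u,s_v)$.

The graph is connected and has at most $m$ vertices and at most $m$ edges. Every terminal has degree one. Orient the links forward in time and the rungs arbitrarily. For a function $z$ on the vertices, let $\Delta_e$ be its value at the tail of $e$ minus its value at the head.

For $w\in\mathbb R^n$ and numbers $\xi_e\in[1,2]$, define
$$\mathcal E(w,\xi)=\min\Big\{\frac1p\sum_e(c_e/\xi_e)^{p-1}|\Delta_e|^p:\ z=w\text{ on the terminals}\Big\}.$$
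The minimizer $z$ is unique. By truncation, its values lie between $\min w$ and $\max w$.

A *flow* is a function on the edges whose net outflow vanishes at every nonterminal vertex. We write $F^j$ for its net outflow at terminal $j$. The Euler equations say that $F_e=\varphi(c_e\Delta_e/\xi_e)$ is a flow, the *equilibrium flow*. Moreover $\partial\mathcal E/\partial w_j=F^j$.

Every flow satisfies $\sum_jw_jF^j=\sum_e\Delta_eF_e$. Hence the equilibrium flow is the unique flow minimizing
$$\sum_e\frac{\xi_e}{p'c_e}|F_e|^{p'}-\sum_jw_jF^j.\tag{5}$$
Put $\sigma_e(F)=|F_e|^{p'-1}/c_e$. At equilibrium this equals $|\Delta_e|/\xi_e$. For $j\ge2$ put
$$r_j(w)=\max_{u<j}\frac{s_u}{s_j}|w_j-w_u|.$$
Given $j$ and $\ell>0$, call an edge *short* if $\sigma_e(F)\le\ell$. Let $U(F)$ be the set of vertices joined to terminal $j$ by paths of short edges.

**Lemma 2.5.** *If $0<\ell\le\kappa^3r_j(w)$ and $F$ is the equilibrium flow for $(w,\xi)$, then $U(F)$ contains no terminal other than $j$.*

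**Proof.** By translation assume $w_j=0$. Consider the window of times $t\le t_j+2n$, which meets only the rails $1,\dots,j$. Let $M$ be the maximum of $s_u|z(u,t)|$ on the window, and fix a rail $u$ on which it is attained. Then $M\ge s_jr_j(w)$, so $\ell\le\kappa^3M/s_j$. Call a vertex $(u,t)$ of this rail *far* if $s_u|z(u,t)|\ge\kappa M$.

We claim that every link of rail $u$ in the window has a far endpoint. A rung in the window carries a flow of size at most $(2\kappa M)^{p-1}$. So the flows on two links of rail $u$ in the window differ by at most $(2a)^{p-1}$, where $a=m^{p'-1}\kappa M$.

If one of these links had no far endpoint, its flow would have size at most $(2a)^{p-1}$. All of them would then carry at most $2(2a)^{p-1}$, and so would satisfy $s_u|\Delta_e|\le2^{p'+1}a$. Summing along the rail gives
$$M\le a+2^{p'+1}ma\le\tfrac52(2m)^{p'}\kappa M<M.$$
This contradiction proves the claim.

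Every vertex of $U(F)$ satisfies $|z|\le2m\ell\le\kappa M/(2s_u)$. Thus no far vertex belongs to $U(F)$. If $u=j$, the only neighbour of terminal $j$ is far, and we are done.

Let $u<j$. By the claim, there are times
$$t^-\in\{t_{j-1}+2u-1,\ t_{j-1}+2u\},\qquad t^+\in\{t_j+2u-1,\ t_j+2u\}$$
at which rail $u$ is far. A simple path of short edges from terminal $j$ to another terminal passes through some vertex $(v,t)$ with $t\in\{t^-,t^+\}$. Here $v\ne u$. The only rung at $(v,t)$ leads to a far vertex, so the path uses both links at $(v,t)$.

These two links carry flows of total size at most
$$2(s_v\ell)^{p-1}\le\big(2^{p'-1}\kappa^3s_vM/s_j\big)^{p-1}.$$
Since $\min(s_u,s_v)/s_u\ge s_v/s_j$, the rung carries at least
$$\Big(\kappa\min(s_u,s_v)\frac{\kappa M}{4s_u}\Big)^{p-1}\ge\Big(\frac{\kappa^2s_vM}{4s_j}\Big)^{p-1}.$$
As $2^{p'-1}\kappa<1/4$, this contradicts conservation at $(v,t)$. ∎

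From now on the $\xi_e$ are independent random variables. Each is distributed as $1$ plus the average of $m+2$ independent uniform variables on $[0,1]$. Their distribution function $X$ is of class $C^{m+1}$. Differentiating the convolution gives $|X^{(k)}|\le(6m)^k$ for $k\le m+1$.

**Lemma 2.6.** *Let $H:\mathbb R\to\mathbb R$ be convex, let $c,\ell>0$, and let $\xi$ have distribution function $X$. Let $f(b,\xi)$ be the minimizer of*
$$f\longmapsto\frac{\xi}{p'c}|f|^{p'}+H(f)-bf.$$
*Let $g$ be a Borel function with $|g|\le1$ that vanishes where $|f|^{p'-1}\le c\ell$. Then there is a polynomial $P$ of degree less than $m$ such that*
$$|\mathbb E\,g(f(b,\xi))-P(b)|\le24m\,(17|b|/\ell)^m\qquad\forall b\in\mathbb R.$$

**Proof.** Parametrize $f>0$ by $\sigma=f^{p'-1}/c$, and let $a(\sigma)$ be the right derivative of $H$ at $f$. The function $a$ is nondecreasing and right-continuous. The minimizer exceeds $f$ exactly when $\xi\sigma+a(\sigma)<b$, so
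$$\mathbb P\big(f(b,\xi)>f\big)=X\Big(\frac{b-a(\sigma)}\sigma\Big).\tag{6}$$
The $k$-th derivative of (6) with respect to $b$ is $\sigma^{-k}X^{(k)}((b-a(\sigma))/\sigma)$.

The function $\max\{1,(b-a(\sigma))/\sigma\}$ is nonincreasing in $\sigma$, and $X^{(k)}$ is constant on $(-\infty,1]$ and on $[2,\infty)$. Hence, for $k\le m$, this derivative has total variation at most $2(6m)^{k+1}\ell^{-k}$ on $\sigma\ge\ell$, uniformly in $b$.

Expand (6) at $b=0$ by Taylor's formula with integral remainder. On $\sigma>\ell$, the law of the minimizer becomes a polynomial in $b$ of degree less than $m$, with finite signed measures as coefficients, plus a remainder. The remainder has total variation at most
$$\frac{2(6m)^{m+1}}{m!}\Big(\frac{|b|}\ell\Big)^m\le12m\Big(\frac{17|b|}\ell\Big)^m.$$
Integrate $g$, and treat $f<0$ in the same way. ∎

Define $\Phi(w)=\mathbb E\,\mathcal E(w,\xi)$. For $w^1,\dots,w^n\in[0,1]^d$, put
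$$\Psi(w^1,\dots,w^n)=\sum_{i=1}^d\Phi(w^1_i,\dots,w^n_i).$$

**Lemma 2.7.** *The following statements hold.*

1. *If $T:[0,1]^d\to[0,1]^d$ is $L$-Lipschitz, then $\Psi(Tw^1,\dots,Tw^n)\le L^p\,\Psi(w^1,\dots,w^n)$.*
2. *$|\partial\Phi/\partial w_j|\le s_j^{p-1}$ on $[0,1]^n$.*
3. *$\Phi(w)\ge\kappa^{2p}|w_n-w_{n-1}|^p/p$.*
4. *Let $j\ge2$ and fix $w_u\in[0,1]$ for $u\ne j$. Let $I\subset[0,1]$ be a closed interval with $|I|\le\kappa^5\min_{w_j\in I}r_j(w)$. Then, as a function of $w_j\in I$, $\Phi$ is uniformly within $2^{-m}$ of a polynomial of degree at most $m^2$.*

**Proof.** (1) Fix $\xi$. The $d$ minimizers together assign a point of $[0,1]^d$ to each vertex, and their total energy is $\frac1p\sum_e(c_e/\xi_e)^{p-1}\|\Delta_e\|^p$. Apply $T$ at every vertex, and then take expectations.

(2) The only edge at terminal $j$ has conductance $s_j$, and $|\Delta_e|\le1$.

(3) Terminals $n-1$ and $n$ are joined by a path of at most $m$ edges, each of conductance at least $\kappa$. One of these edges has $|\Delta_e|\ge|w_n-w_{n-1}|/m$. Now use $\kappa\le1/(2m)$.

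(4) Write $I=[w_j^0,w_j^0+h]$ with $h>0$, and put $\ell=\kappa^3\min_Ir_j$. Then $h\le\kappa^2\ell\le\ell/(36m^2)$.

For a vertex set $U$ whose only terminal is $j$, let $g_U(F)$ be $\mathbf 1_{\{U(F)=U\}}$ times the truncation of $F^j$ to $[-1,1]$. By Lemma 2.5 and part (2),
$$\frac{\partial\Phi}{\partial w_j}=\sum_U\mathbb E\,g_U(F)\quad\text{on }I.\tag{7}$$

Fix $U$, and let $\partial U$ be the set of edges with exactly one endpoint in $U$. With suitable signs $\epsilon_e$, every flow satisfies $F^j=\sum_{e\in\partial U}\epsilon_eF_e$. For $b\in[0,h]^{\partial U}$, subtract $\sum_{e\in\partial U}b_e\epsilon_eF_e$ from the functional (5) taken at $w_j=w_j^0$. Let $F(b,\xi)$ be the minimizing flow, and put
$$G_U(b)=\mathbb E\,g_U(F(b,\xi)).$$
When all $b_e$ equal $\theta$, the flow $F(b,\xi)$ is the equilibrium flow for $w_j=w_j^0+\theta$.

Take $e\in\partial U$, and fix all variables except $b_e$ and $\xi_e$. The function $g_U$ vanishes whenever $e$ is short. If every flow vanishes on $e$, then $G_U=0$. Otherwise, minimize the terms not involving $b_e$ or $\xi_e$ over all flows with $\epsilon_eF_e=f$. The minimum $H(f)$ is finite and convex. The minimizing flow is unique, continuous in $f$, and independent of $b_e$ and $\xi_e$.

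Lemma 2.6 therefore applies. The conditional expectation of $g_U$ is within $\eta=24m(17h/\ell)^m$ of a polynomial in $b_e$ of degree less than $m$.

Let $\Pi_e$ be Lagrange interpolation in $b_e$ at $m$ Fekete points of $[0,h]$. Its basis polynomials are bounded by $1$, so its norm is at most $m$. Taking the remaining expectations gives $\|G_U-\Pi_eG_U\|_\infty\le(m+1)\eta$. Telescoping over the at most $m$ edges of $\partial U$ gives
$$\Big\|G_U-\Big(\prod_{e\in\partial U}\Pi_e\Big)G_U\Big\|_\infty\le2m^{m+1}\eta.$$
On the diagonal, the interpolant has degree less than $m^2$.

There are at most $2^m$ sets $U$. So (7) is approximated on $I$ by a polynomial of degree less than $m^2$, with error at most
$$48m^2(34mh/\ell)^m\le48m^{2-m}\le2^{-m}.$$
Integration over $I$ finishes the proof. ∎

The last lemma is the source of the lower bound.

**Lemma 2.8.** *Let $1<p<2$ and $\alpha,\lambda,\mu>0$. There are invertible linear $\alpha$-inverse-strongly accretive mappings $A_0,B_0$ of $\ell_p^2$ such that $(I-\lambda A_0)(I-\mu B_0)$ has eigenvalues $\varrho$ and $\nu$ with $0<\nu<1$. One can arrange either $\varrho=1$ or $\varrho>1$.*

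**Proof.** It suffices to treat $\lambda,\mu\le1/2$ and to obtain some constant $\alpha_p>0$ depending only on $p$. Indeed, for small $\vartheta>0$ one can apply that case to $\vartheta\lambda,\vartheta\mu$ and then multiply both mappings by $\vartheta$.

Uniformly for $a\in[1/2,2]$ and $y\in\mathbb R$, we have
$$|\varphi(y)-\varphi(a)-\varphi'(a)(y-a)|\le K(y-a)(\varphi(y)-\varphi(a))$$
for some $K=K(p)\ge1$. For $|y-a|\le1/4$ this follows from Taylor's formula. Elsewhere the left side is $O(|y-a|)$, while $|\varphi(y)-\varphi(a)|$ is bounded away from zero.

Let $|\omega|\le1/(2K)$ and $0<\delta,t\le1$. Write points as $x=(x_1,tx_2)$, and define the linear mapping $Mx=(t^pk_1,\ tk_2)$ by
$$k_1=(\delta-\omega\varphi(a))x_1-(\varphi(a)+\omega\varphi'(a))(x_2-ax_1),\qquad k_2=x_2-ax_1+\omega x_1.$$
Then $\langle Mx,Jx\rangle=\|x\|^{2-p}t^p\,\psi(x_1,x_2)$, where $\psi=k_1\varphi(x_1)+k_2\varphi(x_2)$ is even and $p$-homogeneous. Direct substitution gives
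$$\begin{aligned}\psi(1,y)&=\delta+(y-a)(\varphi(y)-\varphi(a))+\omega\big(\varphi(y)-\varphi(a)-\varphi'(a)(y-a)\big)\\&\ge\delta+\tfrac12(y-a)(\varphi(y)-\varphi(a)).\end{aligned}$$
Thus $\psi\ge\delta|x_1|^p$ everywhere, and $\psi\ge c_1|x_2|^p$ when $|x_2|\ge4|x_1|$. Also $\|Mx\|\le K_1t\max(|x_1|,|x_2|)$. The constants $c_1,K_1>0$ depend only on $p$.

It follows that
$$\langle Mx,Jx\rangle\ge\begin{cases}c_1t^2x_2^2&\text{if }|x_2|\ge4|x_1|,\\ \delta t^px_1^2&\text{otherwise.}\end{cases}$$
So $M$ is invertible. It is $\alpha_p$-inverse-strongly accretive with $\alpha_p=c_1/K_1^2$ as soon as $\delta\ge16c_1t^{2-p}$. This is where $p<2$ is needed. Note also that
$$M(1,ta)=\big(t^p(\delta-\omega\varphi(a)),\ t\omega\big).\tag{8}$$

Choose $\eta>0$ with $2\eta/\min(\lambda,\mu)<1/(2K)$, and put $a_\pm=1\pm\eta$. Let $\theta$ be either $0$ or $\eta(1-\varphi(a_-))$. Set
$$r=1+2\eta t^p,\qquad\varrho=1+\theta t^p,\qquad v=(1,ta_+),\qquad v'=r\,(1,ta_-).$$
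Take $B_0$ of the above form with $a=a_+$, and $A_0$ with $a=a_-$. By (8), their parameters are determined by the requirements
$$\mu B_0v=v-v',\qquad\lambda A_0v'=v'-\varrho v.$$
As $t\to0$, these parameters satisfy
$$\omega_B\to\frac{2\eta}\mu,\qquad\delta_B\to\frac{2\eta(\varphi(a_+)-1)}\mu,\qquad\omega_A\to-\frac{2\eta}\lambda,\qquad\delta_A\to\frac{2\eta(1-\varphi(a_-))-\theta}\lambda.$$
Both limits of $\delta$ lie in $(0,1)$, so all the conditions above hold for small $t$.

By construction, $(I-\lambda A_0)(I-\mu B_0)v=\varrho v$. Computing in the coordinates $(x_1,x_2)$, the determinant of this product tends to $(1-\lambda)(1-\mu)$. Hence the other eigenvalue lies in $(0,1)$ for small $t$. ∎

## 3. Main results

**Theorem 3.1.** *For each $1<p<\infty$ there are a constant $K=K(p)$ and deterministic algorithms with the following properties, for all $d\ge1$ and $0<\varepsilon,\gamma\le1/2$.*

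*(a) If $T:[0,1]^d\to[0,1]^d$ is $(1-\gamma)$-Lipschitz, a point within distance $\varepsilon$ of its fixed point is found with at most*
$$Kd\,(\log(d/\gamma))^K\log(1/\varepsilon)$$
*evaluations.*

*(b) If $T$ is a nonexpansive self-mapping of $[0,1]^d$, a point $z$ with $\|z-Tz\|\le\varepsilon$ is found with at most*
$$Kd\,(\log(d/\varepsilon))^K$$
*evaluations. The same holds for a nonexpansive $T:\ell_p^d\to\ell_p^d$ that has a fixed point $x^*$ with $\|x^*\|\le1$, and in that case $\|z-x^*\|\le2$.*

*The number of other arithmetic operations is polynomial in these bounds. The values of $T$ are needed only to $O_p(\log(d/(\gamma\varepsilon)))$ binary places in (a), and to $O_p(\log(d/\varepsilon))$ places in (b).*

**Proof.** Let $T$ be as in (a), with fixed point $y^*$. Steps 1–3 locate $y^*$ to within $1/4$.

**Step 1.** We describe the algorithm.

Let $N$ be a positive integer, to be chosen in Step 3. Put $k=\lceil N/(p-1)\rceil$ and $n=kN+2$, and define $m,\kappa,\Gamma$ as in Section 2. Let $\tau\in[\kappa^5/4,\kappa^5/2]$ be a power of $1/2$. Evaluating $T$ to within $2^{-N-1}$ in each coordinate and rounding defines $\widetilde T:\Gamma^d\to\Gamma^d$ with $\|\widetilde Tx-Tx\|_\infty\le2^{-N}$.

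The *mesh centred at* $a\in\Gamma$ is defined as follows. One cell is $\{a\}$. On each side of $a$, and for $h=0,\dots,N$, divide the range of distances $[2^{-h},2^{1-h})$ into $1/\tau$ equal half-open intervals. The nonempty traces of these intervals on $\Gamma$ are the other cells. The convex hull $I$ of every cell satisfies
$$|I|\le\tau\operatorname{dist}(I,a).\tag{9}$$
With $D=m^2$, the total number of test functions is $R\le d\,(2N)^{O_p(1)}$.

Start with $a^0=0$, and let $\rho_0$ be the point mass at $a^0$. For $l=1,\dots,k$, do the following.

1. Use the mesh centred at $a_i^{l-1}$ in coordinate $i$, and compute $\rho_l$ by Lemma 2.4 with $\delta=2^{-N}/(4R)$.
2. Let $a_i^l\in\Gamma$ be a median of the $i$-th marginal of $\rho_l$.

The output is $a^k$. The network is used only in the analysis.

**Step 2.** We show that the expected energy is almost invariant.

Let $W^1,\dots,W^{n-1}$ be independent. In order, they consist of $N$ samples from each of $\rho_0,\dots,\rho_{k-1}$, followed by one sample from $\rho_k$. Put $W^n=y^*$. A sample from $\rho_l$ is said to have *level* $l$, and its terminal receives $s_j=2^{l-k}$. Put $s_n=1$. We claim that
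$$\mathbb E\,\Psi(W^1,\dots,W^n)\le\mathbb E\,\Psi(TW^1,\dots,TW^n)+5nd\,2^{-N}.\tag{10}$$

Replace $W^j$ by $\widetilde TW^j$ one index at a time, in the order $j=n-1,\dots,1$. Suppose first that $j$ has level $l\ge1$. Fix a coordinate $i$, and condition on all samples other than $W^j$. The $i$-th summand of $\Psi$ is then a function $g$ of its $j$-th argument. By Lemma 2.7(2), $g$ is $1$-Lipschitz. Subtracting a constant, we may assume $|g|\le1$.

The $N$ samples of level $l-1$ have not yet been replaced. With probability at least $1-2^{1-N}$, one of their $i$-th coordinates is at most $a_i^{l-1}$ and one is at least $a_i^{l-1}$. On this event,
$$r_j(w)\ge\tfrac12|w_j-a_i^{l-1}|\qquad\text{for every value of }w_j.$$
By (9) and Lemma 2.7(4), on the hull of each cell $g$ is within $2^{-m}$ of a polynomial of degree at most $m^2$. This polynomial is bounded by $2$ there, so its Chebyshev coefficients are bounded by $4$. The choice of $\rho_l$ now gives
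$$\big|\mathbb E_{x\sim\rho_l}\big[g((\widetilde Tx)_i)-g(x_i)\big]\big|\le2^{1-m}+4R\delta\le2^{1-N}.$$
Off this event the left side is at most $1$. The replacement therefore changes $\mathbb E\Psi$ by at most $4d\,2^{-N}$.

If $j$ has level $0$, Lemma 2.7(2) bounds the change by $d\,2^{-k(p-1)}\le d\,2^{-N}$. Finally, replacing $\widetilde T$ by $T$ costs at most $nd\,2^{-N}$, and $TW^n=W^n$. This proves (10).

**Step 3.** We estimate the error and the cost.

By (10) and Lemma 2.7(1), $\gamma\,\mathbb E\Psi(W^1,\dots,W^n)\le5nd\,2^{-N}$. Since $a_i^k$ is a median,
$$|a_i^k-y_i^*|^p\le2\,\mathbb E|W_i^{n-1}-y_i^*|^p.$$
Lemma 2.7(3) now yields
$$\|a^k-y^*\|^p\le\frac{10\,p\,n\,d}{\gamma\,\kappa^{2p}}\,2^{-N}.$$
For fixed $p$, the factor $n\kappa^{-2p}$ is bounded by a polynomial in $N$. Hence a choice $N=O_p(\log(d/\gamma))$ gives $\|a^k-y^*\|\le1/4$.

The number of evaluations is $k\cdot O(R\log(R/\delta))$. This is at most $d$ times a polynomial in $\log(d/\gamma)$. The bound on the other operations follows from Lemma 2.4.

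**Step 4.** We prove (a).

Extend $T$ to $\mathbb R^d$ by first truncating onto $[0,1]^d$. Suppose that $y^*$ lies in a known cube. Then $T$, followed by truncation onto that cube, is a $(1-\gamma)$-Lipschitz self-mapping of it with fixed point $y^*$.

After rescaling, Steps 1–3 give a cube of half the side that still contains $y^*$. Repeat this $\lceil\log(d/\varepsilon)\rceil$ times, and output the last centre, truncated onto $[0,1]^d$. Enlarging $K$ gives the stated bound.

**Step 5.** We prove (b).

Let $y$ be the fixed point of $(1-\gamma)T$, so that $\|y-Ty\|=\gamma\|Ty\|$. For a self-mapping of the cube, take $\gamma=\varepsilon/(2d)$. Then $\|y-Ty\|\le\varepsilon/2$.

On the whole space take $\gamma=\varepsilon/4$. The inequality $\|y-x^*\|\le(1-\gamma)\|y-x^*\|+\gamma$ gives $\|y-x^*\|\le1$. Hence $\|Ty\|\le2$, and again $\|y-Ty\|\le\varepsilon/2$. Also $y\in[-2,2]^d$, so we may truncate $(1-\gamma)T$ onto this cube.

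In both cases, (a) finds $z$ with $\|z-y\|\le\varepsilon/4$. This point has the required properties. ∎

**Theorem 3.2.** *Let $Q$ be a sunny nonexpansive retraction of $\ell_p^d$ onto a closed convex set $C$, and let $0<\varepsilon\le1/2$. For some $K=K(p)$, the following can be done deterministically.*

*(a) Let $p\ge2$. Let $A,B:C\to\ell_p^d$ be $\alpha$- and $\beta$-inverse-strongly accretive, and let $T:C\to C$ be nonexpansive. For $n=1,\dots,k$, let $0<\lambda_n\le2\alpha/(p-1)$ and $0<\mu_n\le2\beta/(p-1)$. Suppose that $T$ and the mappings $S_{\lambda_n,\mu_n}$ have a common fixed point of norm at most $1$. Then one can find $x\in C$ with*
$$\|x-Tx\|\le\varepsilon,\qquad\|x-S_{\lambda_n,\mu_n}x\|\le\varepsilon\quad(1\le n\le k),$$
*using at most $Kkd\,(\log(kd/\varepsilon))^K$ evaluations of $A,B,T,Q$.*

*(b) Let $1<p<\infty$. Let $A:C\to\ell_p^d$ be accretive and $L$-Lipschitz, and suppose that (1) has a solution of norm at most $1$. Then one can find $x\in C$ with $\|x-Q(x-Ax/(2L))\|\le\varepsilon$, using at most $Kd\,(\log(d/\varepsilon))^K$ evaluations of $A$ and $Q$.*

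**Proof.** In each part, let $x^*$ be a solution of norm at most $1$.

(a) By Lemma 2.1, $I-\lambda_nA$ and $I-\mu_nB$ are nonexpansive. So are $T_0=TQ$, the mappings $T_n=S_{\lambda_n,\mu_n}Q$, and their average $V$. Theorem 3.1(b) gives $z$ with $\|z-Vz\|\le\varepsilon'$ and $\|z-x^*\|\le2$.

Apply the second inequality of Lemma 2.1 to the vectors $Vz-x^*$ and $T_nz-Vz$, and sum over $n$. The linear terms cancel, leaving
$$c_p\sum_{n=0}^k\|T_nz-Vz\|^p\le(k+1)\big(\|z-x^*\|^p-\|Vz-x^*\|^p\big)\le(k+1)\,p\,2^{p-1}\varepsilon'.$$
Take $\varepsilon'=c\,\varepsilon^p/(k+1)$ with $c=c(p)$ small. Then $\|z-T_nz\|\le\varepsilon$ for every $n$. Since $T_nz\in C$, the point $x=Qz$ satisfies $\|x-T_nz\|\le\varepsilon$, which is the assertion.

(b) For $z\in\ell_p^d$, let $Vz$ be the fixed point of the $\tfrac12$-contraction $x\mapsto Q(z-Ax/(2L))$ of $C$. By (4) and accretivity,
$$\|Vz-Vz'\|^2\le\langle z-z',J(Vz-Vz')\rangle.$$
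So $V$ is nonexpansive, and $Vx^*=x^*$.

We have $\|Qz-Vz\|\le2\|z-x^*\|$, and all points at which $V$ is needed lie in $[-2,2]^d$. Thus $O_p(\log(d/\varepsilon))$ iterations from $Qz$ compute $Vz$ to the accuracy required in Theorem 3.1.

Find $z$ with $\|z-Vz\|\le\varepsilon/2$. Since $Q$ is nonexpansive, $Vz$ has residual at most $\varepsilon/2$. Any point of $C$ within $\varepsilon/5$ of $Vz$ then has residual at most $\varepsilon$. ∎

**Theorem 3.3.** *Let $1<p<2$ and $\alpha,\beta,\lambda,\mu>0$. There are constants $c,\sigma>0$, $\nu\in(0,1)$ and a basis $v,\bar v$ of $\mathbb R^2$, all independent of $d$, with the following properties. Take $C=E=\ell_p^{2d}$, and write its points as $x=(s_iv+r_i\bar v)_{i\le d}$ with $s,r\in\mathbb R^d$.*

*(a) For every nonexpansive $G:\ell_p^d\to\ell_p^d$ there are $c$-strongly accretive mappings $A,B$, respectively $\alpha$- and $\beta$-inverse-strongly accretive, such that*
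$$S_{\lambda,\mu}(s,r)=(s+\sigma G(s),\ \nu r).$$
*The mapping $A$ is linear and independent of $G$. One evaluation of $B$ costs one evaluation of $G$.*

*(b) For large $d$, consider the pairs in (a) for which (2) has a solution of norm at most $1$. Every algorithm that finds a point of residual at most $c\,d^{-2/p}$ for all such pairs needs at least $2^{cd}$ evaluations in the worst case. This also holds for randomized algorithms with success probability $2/3$.*

**Proof.** **Step 1.** We take direct sums.

Apply Lemma 2.8 with $\varrho=1$ and with the constant $\alpha'=2\max(\alpha,\beta)$. Let $v,\bar v$ be eigenvectors for $1$ and $\nu$, and put $v'=(I-\mu B_0)v$. Let $A$ and $B_1$ be the direct sums of $d$ copies of $A_0$ and of $B_0$.

Let $h=(h_i)$ with $h_i\in\ell_p^2$. Summing over the nonzero $h_i$ and using Hölder's inequality with $p<2$, we get
$$\|B_1h\|^2\le\|h\|^{2-p}\sum_i\|h_i\|^{p-2}\|B_0h_i\|^2\le\frac1{\alpha'}\langle B_1h,Jh\rangle.$$
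The same holds for $A$. Since $A_0$ and $B_0$ are invertible, there is $c_2>0$, independent of $d$, with $\|Ah\|\ge c_2\|h\|$ and $\|B_1h\|\ge c_2\|h\|$. In particular, $A$ is strongly accretive.

**Step 2.** We insert $G$.

Define
$$Bx=B_1x-\frac\sigma\mu\big(G(s)_i\,v'\big)_{i\le d}.$$
The second term has Lipschitz constant at most $\theta$, where $\theta$ is $\sigma$ times a constant independent of $d$ and $G$. For $h=x-y$ and sufficiently small $\sigma$,
$$\langle Bx-By,Jh\rangle\ge2\beta\|B_1h\|^2-\theta\|h\|^2\ge\beta\big(\|B_1h\|+\theta\|h\|\big)^2.$$
The last expression dominates both $\beta\|Bx-By\|^2$ and $\beta c_2^2\|h\|^2$. The formula for $S_{\lambda,\mu}$ follows from $(I-\lambda A_0)v'=v$. This proves (a).

**Step 3.** We encode an arbitrary Brouwer problem.

Let $f$ be as in Lemma 2.3, and let $\pi$ be truncation onto $[0,1]^d$. The mapping $y\mapsto f(\pi y)-y$ is $\Lambda$-Lipschitz on $\ell_p^d$, where $\Lambda=M_0d^{1/p}+1$. Put $b=d^{-1/p}/\|v\|$ and
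$$G(s)=\frac b\Lambda\big(f(\pi(s/b))-s/b\big).$$
Then $G$ is nonexpansive. If $y$ is a fixed point of $f$, then $(s,r)=(by,0)$ is a solution of norm at most $1$.

Suppose that $(s,r)$ has residual at most $\varepsilon$. Then $\|G(s)\|\le K_2\varepsilon$, with $K_2$ independent of $d$. Hence $y=\pi(s/b)$ satisfies
$$\|f(y)-y\|_\infty\le K_2\Lambda\varepsilon/b=O(d^{2/p}\varepsilon).$$
For $\varepsilon=c\,d^{-2/p}$ with $c$ small, this is at most $\varepsilon_0$. Lemma 2.3 gives (b). ∎

**Corollary 3.4.** *Let $1<p<2$, $C=E=\ell_p^2$ and $\alpha,\beta,\lambda,\mu>0$. In each statement below, $A$ and $B$ are strongly accretive and are $\alpha$- and $\beta$-inverse-strongly accretive.*

*(a) There are affine $A,B$ for which (2) has no solution.*

*(b) There are linear $A,B$ and a point $u$ such that $0$ is the only solution of (2), while (3) is unbounded. Here $T=I$, $\lambda_n=\lambda$, $\mu_n=\mu$ and $\delta\in(0,1)$. The coefficients are any nonnegative numbers with $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$ and $\limsup\beta_n<1$.*

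*In particular, Theorem 3.1 of [1] is false for $q<2$, and no reduction of its step size bounds repairs it.*

**Proof.** For (a), take $d=1$ and a nonzero constant $G$ in Theorem 3.3(a).

For (b), use Lemma 2.8 with $\varrho>1$ and the constant $\max(\alpha,\beta)$. Let $u$ be an eigenvector for $\varrho$. Since $1$ is not an eigenvalue, $0$ is the only solution. The iterates are $x_n=r_nu$, where $r_1=1$ and
$$r_{n+1}=\alpha_n+\big(1-\alpha_n+\gamma_n(1-\delta)(\varrho-1)\big)r_n.$$
Thus $r_n\ge1$. Since $\alpha_n\to0$ and $\liminf\gamma_n>0$, the sequence $r_n$ eventually grows geometrically. Finally, $\ell_p^2$ is uniformly convex and $p$-uniformly smooth, so [1] covers this example for all small $\lambda,\mu$. ∎

**Remark 3.5.** Combined with [10], Theorem 3.1 shows that at accuracy $\varepsilon=d^{-a}$, for any sufficiently large fixed $a$, the evaluation complexity of $\ell_p$-nonexpansive self-mappings of the cube is $d$ up to a power of $\log d$. Our exponent $K(p)$ is large, so the bound of [7] remains better when $\log(1/\varepsilon)$ is as large as $d$. We do not obtain a bound linear in $\log(1/\varepsilon)$ for general nonexpansive mappings, and the proof does not cover $p=1$.
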